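\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\lw}{\mathrm{lw}}

\title{A Few Matchings Restore Stability under Multi-Modal Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-modal \textsc{Stable Marriage}, every agent has $\ell$ strict and complete preference lists, called layers. A single matching can be guaranteed to be $\alpha$-layer individually stable only for $\alpha=1$. We show that a bounded number of matchings does far better. Call a family of matchings $\alpha$-stable if every pair of agents meets the condition of $\alpha$-layer individual stability in at least one member.

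We prove that \emph{two} matchings always suffice for a constant fraction of the layers, namely $\alpha=\lceil \ell/10^5\rceil$; this proof gives no efficient algorithm. In polynomial time, we find five matchings for $\alpha\le\ell/8$ and, for each fixed $\varepsilon>0$, $O(1/\varepsilon^2)$ matchings for $\alpha\le(1/2-\varepsilon)\ell$. The fraction $1/2$ cannot be improved.

The algorithms follow from a general theorem that needs neither transitivity nor substitutability. If each agent can select $s$ satisfactory partners from any set offered to it, then the whole market can be settled in polynomial time with at most $3s-1$ partners per agent, and with $(2+o(1))s$ partners using randomization. For arbitrary selection rules, the factor $2$ is optimal.
\end{abstract}

\section{Introduction}

An agent who judges potential partners by several criteria behaves like a small electorate. A department may rank applicants in one way by research and in another way by teaching, or each member of its hiring committee may have a list of their own. Electorates can have cyclic majorities, and a single such cycle can destabilize a matching market.

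In the classic \textsc{Stable Marriage} problem, each agent has one list, and Gale and Shapley~\cite{GS} proved that a stable matching always exists and can be found efficiently. Chen, Niedermeier, and Skowron~\cite{CNS} studied what happens when each agent has $\ell$ lists, one per \emph{layer}. They call a matching \emph{$\alpha$-layer individually stable} if every unmatched pair contains an agent who, in at least $\alpha$ layers, prefers its partner to the other member of the pair. Both parts of the Gale--Shapley theorem then fail. Existence is guaranteed only for $\alpha=1$, and deciding existence is NP-hard for all fixed $2\le\alpha\le\lfloor\ell/2\rfloor$.

For an illustration, take three agents on each side and let $u_1$ have the lists
\[
P_1\colon w_1\succ w_2\succ w_3,\qquad
P_2\colon w_2\succ w_3\succ w_1,\qquad
P_3\colon w_3\succ w_1\succ w_2 .
\]
In all layers, $u_2$ and $u_3$ have the list $w_1\succ w_2\succ w_3$, and each $w_j$ has the list $u_1\succ u_2\succ u_3$. Whichever partner $u_1$ receives, it prefers somebody else in two layers, so no matching is $2$-layer individually stable. However, the matching $\{u_1w_1,u_2w_2,u_3w_3\}$ fails only on the pair $u_1w_3$, and this pair has no complaint against $\{u_1w_3,u_2w_1,u_3w_2\}$. Thus no pair objects to both matchings.

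This suggests measuring the instability of a market by the number of matchings needed to answer all objections. A family of $k$ matchings may describe $k$ rotations, $k$ rounds of interviews, or a market in which everybody has up to $k$ partners. We consider two requirements.
\begin{itemize}
\item A family is \emph{$\alpha$-stable} if every pair satisfies the condition of Chen et al.\ in at least one of its matchings.
\item It is \emph{layerwise $\alpha$-stable} if the agent who declines the pair may point to a different matching in each of the $\alpha$ layers.
\end{itemize}
For one matching, both coincide with $\alpha$-layer individual stability. Our question is whether a number of matchings that depends neither on the size of the market nor on $\ell$ secures a constant fraction of the layers, and whether such matchings can be found efficiently. We answer both parts affirmatively.

\subsection{Related work}

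Much of the work on multi-layer and intransitive preferences classifies the complexity of deciding whether one stable matching exists. Besides~\cite{CNS}, see Bentert et al.~\cite{BBHK} for approval preferences, and Farczadi et al.~\cite{FGK} and Cseh and Juhos~\cite{CJ} for pairwise preferences.

The closest existence result is due to Song, Nguyen, and Lin~\cite{SNLm}. They match students who have one list to schools that are governed by committees. Using a fixed-point argument and iterative rounding, they obtain approximate stability after perturbing rank thresholds and capacities by amounts that grow with the committee size. In our setting both sides are multi-modal, the main bounds are independent of $\ell$, and most of them come with polynomial-time algorithms. On the other hand, Song et al.\ give every student just one seat and also guarantee support for admitted students. Neither set of results implies the other.

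For a single agent, our question is a question about elections. Small dominating sets were studied by Alon et al.~\cite{ABKKW}, Charikar et al.~\cite{CRW}, and Bourneuf et al.~\cite{BCT}. The layerwise version leads to the Condorcet winning sets of Elkind et al.~\cite{ELS}, which can be taken to have constant size~\cite{JMW,CLRVW,SNLf}. These results do not directly apply to markets: if every agent picks its own small set, then a popular agent may be picked by everybody. Relaxing stability to domination by a union of few conflict-free sets is an idea that also underlies a problem of Sands, Sauer, and Woodrow; see~\cite{BLT}.

Our algorithm starts with a fractional form of top trading cycles~\cite{SS}. Trading at rates given by balance equations appears in work of Leshno and Lo~\cite{LL} and of Yu and Zhang~\cite{YZ}. Bir\'o and Cs\'aji~\cite{BC} used trading cycles to find near-feasible core solutions under lexicographic preferences. Further techniques are credited where they are used.

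\subsection{Our contributions}

We prove two main theorems; Table~\ref{tab} lists the resulting bounds.

The first (Theorem~\ref{thm:transfer}) reduces markets to single agents. Each agent may use an arbitrary rule to select at most $s$ partners from those offered to it. We show how to offer every pair to one of its two members so that nobody ends up with more than $3s-1$, or $(2+o(1))s$, partners. Consequently, for every $\alpha$ and $\ell$, the number of matchings needed in markets is within a factor of three of the number of winners needed in elections (Theorem~\ref{thm:market}). The reduction runs in polynomial time. It also applies to cyclic pairwise preferences and to preferences with arbitrary complementarities.

The second (Theorem~\ref{thm:two}) locates the point at which the behavior changes. One matching guarantees one layer, whereas two matchings guarantee $\Omega(\ell)$ layers. This theorem is existential, and its constant is small.

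\begin{table}[t]
\centering\small
\caption{The number of matchings for $2n$ agents with $\ell$ layers of strict, complete lists. Lower bounds are worst-case over the instances and parameters of the row, and $q=\ell-\alpha+1$.}
\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Threshold & Necessary & Sufficient & Computation\\
\midrule
\multicolumn{4}{@{}l}{$\alpha$-stable families}\\
\quad $\alpha=1$ & $1$ & $1$ \cite{GS} & polynomial\\
\quad $2\le\alpha\le\lceil\ell/10^5\rceil$ & $2$ & $2$ [T.~\ref{thm:two}] & existence only\\
\quad $2\le\alpha\le\ell/8$ & $2$ & $5$ [C.~\ref{cor:bounds}] & polynomial\\
\quad $\alpha\le(1/2-\varepsilon)\ell$ & $\Omega(1/\varepsilon)$ & $O(1/\varepsilon^2)$ [C.~\ref{cor:bounds}] & polynomial for fixed $\varepsilon$\\
\quad $\alpha=(\ell+1)/2$, $\ell$ odd & $\Omega(\ell/\log\ell)$ & $O(\ell\log\ell)$ [C.~\ref{cor:bounds}] & polynomial for fixed $\ell$\\
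\quad $\alpha>\lceil\ell/2\rceil$ & $n$ & $n$ [P.~\ref{prop:limits}] & polynomial\\
\multicolumn{4}{@{}l}{Layerwise $\alpha$-stable families}\\
\quad $\alpha=\lfloor\ell/2\rfloor+1$ & $2$ & $14$ [C.~\ref{cor:bounds}] & polynomial\\
\quad any $\alpha$ & $\ell/q$ & $48\ell/q$ [T.~\ref{thm:layerwise}] & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\section{Definitions and Notations}

We write $[t]=\{1,\dots,t\}$ and $z_+=\max\{z,0\}$. An \emph{instance} has two disjoint sets $U$ and $W$ of $n$ agents each, and we put $V=U\cup W$. For each layer $i\in[\ell]$, each agent $v$ has a linear order $\succ_v^i$ on the opposite side. We write $a\succeq_v^i b$ if $a=b$ or $a\succ_v^i b$. The threshold $\alpha$ is an integer in $[\ell]$.

\subsection{Stable families}

\begin{definition}[stable family]
A perfect matching $M$ \emph{$\alpha$-protects} a pair $\{u,w\}$ with $u\in U$ and $w\in W$ if $M(u)\succeq_u^i w$ holds in at least $\alpha$ layers or $M(w)\succeq_w^i u$ holds in at least $\alpha$ layers. A family $M_1,\dots,M_k$ of perfect matchings is \emph{$\alpha$-stable} if each pair is $\alpha$-protected by some $M_j$.
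\end{definition}

\begin{definition}[layerwise stable family]
A family $M_1,\dots,M_k$ of perfect matchings is \emph{layerwise $\alpha$-stable} if each pair can be written as $\{v,v'\}$ so that, for at least $\alpha$ layers $i$, some $j$ satisfies $M_j(v)\succeq_v^i v'$.
\end{definition}

A pair that is $\alpha$-protected by $M$ blocks $M$ in at most $\ell-\alpha$ layers. Our upper bounds therefore also hold for families defined through the \emph{pair stability} of~\cite{CNS}.

\subsection{Dominating sets in elections}

An \emph{election} consists of $\ell$ linear orders $\succ^i$ on a finite set $A$. A set $S\subseteq A$ is \emph{$\alpha$-dominating} if for each $b\in A$ there is an $a\in S$ with $a\succeq^i b$ in at least $\alpha$ layers. It is \emph{layerwise $\alpha$-dominating} if $a$ is allowed to depend on the layer as well as on $b$.

Let $\gamma(\alpha,\ell)$ be the least $s$ such that every election with $\ell$ orders has an $\alpha$-dominating set of size at most $s$. Let $k(\alpha,\ell)$ be the least $k$ such that every instance with $\ell$ layers has an $\alpha$-stable family of size at most $k$. Both numbers may be infinite. Define $\gamma_{\lw}$ and $k_{\lw}$ analogously for the layerwise notions. We use the following known bounds.

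\begin{theorem}\label{thm:known}\leavevmode
\begin{enumerate}[(i)]
\item If $\alpha\le\ell/8$, then $\gamma(\alpha,\ell)\le2$ \textup{\cite[Remark~1]{CRW}}.
\item The supremum of $\gamma(\alpha,\ell)$ over all $\ell$ and all $\alpha\le(1/2-\varepsilon)\ell$ is $O(1/\varepsilon^2)$ \textup{\cite{CRW,BCT}} and $\Omega(1/\varepsilon)$ \textup{\cite{CRW}}.
\item For odd $\ell\ge3$, the number $\gamma((\ell+1)/2,\ell)$ is $O(\ell\log\ell)$ and $\Omega(\ell/\log\ell)$ \textup{\cite{ABKKW}}.
\item Every election has a set $S$ of at most five candidates such that no other candidate is above all of $S$ in more than $(1/3+(2/3)^5)\ell<\ell/2$ layers \textup{\cite[Theorem~1]{SNLf}}. Hence $\gamma_{\lw}(\lfloor\ell/2\rfloor+1,\ell)\le5$.
\end{enumerate}
\end{theorem}

\section{Relations Between Markets and Elections}

We begin with the easy direction, which supplies the lower bounds in Table~\ref{tab}.

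\begin{proposition}\label{prop:lower}
For all $\alpha$ and $\ell$, we have $k(\alpha,\ell)\ge\gamma(\alpha,\ell)$ and $k_{\lw}(\alpha,\ell)\ge\gamma_{\lw}(\alpha,\ell)$.
\end{proposition}

\begin{proof}
Given an election, let $W$ be its set of candidates and give its orders to an agent $u^*\in U$. Let every $w\in W$ rank $u^*$ first in all layers, and complete the instance arbitrarily. Take a (layerwise) $\alpha$-stable family and let $S$ be the set of partners of $u^*$. An agent $w\notin S$ prefers $u^*$ to all its partners in all layers, so the condition for $\{u^*,w\}$ must be met by $u^*$. Hence $S$ is (layerwise) $\alpha$-dominating.
\end{proof}

\begin{proposition}\label{prop:limits}
We have $k(\alpha,\ell)\ge k_{\lw}(\alpha,\ell)\ge \ell/(\ell-\alpha+1)$. In particular, $k(\alpha,\ell)\ge2$ for $\alpha\ge2$. For $\alpha>\lceil\ell/2\rceil$, the worst-case size of a smallest $\alpha$-stable family is $n$.
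\end{proposition}

\begin{proof}
Put $q=\ell-\alpha+1$. Consider the election on $\mathbb Z_\ell$ whose layer $i$ is $i\succ i+1\succ\dots\succ i-1$. If $S$ misses the candidates $b-q+1,\dots,b$, then $b$ is above all of $S$ in $q$ layers. A layerwise $\alpha$-dominating set thus meets every cyclic interval of length $q$, and so it has at least $\ell/q$ elements.

Next, take $\lceil\ell/2\rceil$ copies of an order on $n$ candidates and $\lfloor\ell/2\rfloor$ copies of its reverse. For $\alpha>\lceil\ell/2\rceil$, only the full set is $\alpha$-dominating. In both cases the construction of Proposition~\ref{prop:lower} gives the lower bound. Finally, $n$ perfect matchings can contain all pairs.
\end{proof}

\section{From One Agent to the Whole Market}

In this section the agents are the vertices of a finite simple graph $G=(V,E)$, which need not be bipartite. Let $N(v)$ be the neighborhood of $v$. A \emph{selection rule of size $s$} for $v$ assigns to each $A\subseteq N(v)$ a set $C_v(A)\subseteq A$ with $|C_v(A)|\le s$. We assume no relation between the selections from different sets.

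\begin{definition}[settlement]
A \emph{settlement} is a choice of sets $A_v\subseteq N(v)$, one for each agent, such that every edge $\{v,w\}$ satisfies $w\in A_v$ or $v\in A_w$. Its \emph{graph} consists of the edges $\{v,w\}$ with $w\in C_v(A_v)$. Its \emph{degree} is the maximum degree of this graph.
\end{definition}

Thus every pair is offered to one of its members, and every agent receives everything that it selects.

\begin{theorem}\label{thm:transfer}
Let $s\ge1$, and let all agents have selection rules of size $s$, given by oracles.
\begin{enumerate}[(a)]
\item A settlement of degree at most $3s-1$ can be found in deterministic polynomial time, with at most $|V|^2$ oracle calls.
\item A settlement of degree at most $2s+O(\sqrt{s\log(2s)})$ can be found in expected polynomial time.
\item For every $s$, there are a bipartite graph and selection rules of size $s$ for which every settlement has degree at least $2s-3$.
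\end{enumerate}
\end{theorem}

\subsection{Algorithm for a fractional settlement}

If the agents select one after another, then an agent may be selected many times before its turn comes. We therefore let them select simultaneously, each at its own speed. The speeds form a stationary distribution of the current selections. An agent who is in high demand then uses up its budget quickly and leaves before it becomes overloaded.

\medskip
\noindent\textbf{Algorithm 1.} Set $V_1=V$ and give each agent the budget $1$. For $j=1,2,\dots$, as long as $V_j\ne\emptyset$, do the following.
\begin{enumerate}
\item For each $v\in V_j$, let $S_{v,j}=C_v(N(v)\cap V_j)$.
\item Let $P$ be the stochastic matrix on $V_j$ with $P_{vw}=1/s$ for $w\in S_{v,j}$, with $P_{vv}=1-|S_{v,j}|/s$, and with zeros elsewhere. Compute a probability vector $\pi^j$ with $\pi^jP=\pi^j$.
\item Let $\mu_j$ be the largest number such that, for each $v\in V_j$, the amount $z_{v,j}:=\mu_j\pi^j_v$ is at most the budget of $v$. Subtract $z_{v,j}$ from this budget.
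\item Let $V_{j+1}$ be the set of agents whose budget is still positive.
\end{enumerate}

For $v\in V_j$, we call $(v,j)$ an \emph{option} of $v$. It has \emph{weight} $z_{v,j}$ and \emph{contains} the agents in $S_{v,j}$. The \emph{load} of an agent is the total weight of the options containing it.

\begin{lemma}\label{lem:frac}
Algorithm 1 runs in polynomial time and has at most $|V|$ rounds. The options of each agent have total weight $1$, and each agent has load at most $s$.
\end{lemma}

\begin{proof}
Each round exhausts a budget, and in the end all budgets are exhausted. This gives the number of rounds and the total weights. For $w\in V_j$, stationarity gives
\[
\sum_{v\colon w\in S_{v,j}} z_{v,j}\ \le\ s\mu_j\sum_{v\in V_j}\pi^j_vP_{vw}\ =\ s\,z_{w,j}.
\]
If $w\notin V_j$, then no option of round $j$ contains $w$. Summing over $j$ bounds the load of $w$ by $s$.

We take each $\pi^j$ to be a basic solution of its linear system, so it has polynomial encoding length. If $v_j$ is an agent who leaves in round $j$, then $\sum_{i\le j}\mu_i\pi^i_{v_j}=1$ and $\pi^j_{v_j}>0$. The numbers $\mu_j$ thus solve a nonsingular triangular system, and they also have polynomial encoding length.
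\end{proof}

Suppose that each agent $v$ chooses one option $(v,j(v))$, and put $A_v=N(v)\cap V_{j(v)}$. Then
\begin{equation}\label{eq:first}
\text{every nonempty $T\subseteq V$ contains an agent $v$ with $N(v)\cap T\subseteq A_v$.}
\end{equation}
Indeed, if $v\in T$ minimizes $j(v)$, then each $w\in T$ lies in $V_{j(w)}\subseteq V_{j(v)}$. Applying~\eqref{eq:first} to the edges shows that \emph{every} choice of options is a settlement. The degree of an agent is at most $s$ plus the number of chosen options containing it. It remains to keep the latter number small.

\subsection{Choosing one option per agent}

We use two established rounding methods: iterative relaxation~\cite{BF,KLS} for part~(a), and repeated use of the local lemma~\cite{LLRS} for part~(b).

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(a)]
Call an agent \emph{critical} if at least $2s$ options of positive weight contain it. Consider the polytope of nonnegative weightings of the currently positive options in which each agent's options have total weight $1$ and each critical agent has load at most $s$. Replace $z$ by a vertex of this polytope, update the polytope, and repeat until the support no longer shrinks. The polytope is initially nonempty by Lemma~\ref{lem:frac}. It stays nonempty because no agent becomes newly critical. There are at most $|V|^2$ iterations.

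We claim that the final $z$ is integral. Suppose that it has $f>0$ fractional options, that these belong to $m$ agents, and that $g$ agents are critical. The fractional weights sum to $m$. For a critical agent, the sum of $1-z_{v,j}$ over the positive options containing it is at least $2s-s=s$, and only fractional options contribute. Each option contains at most $s$ agents, so
\[
sg\ \le\ s\sum_{(v,j)\text{ fractional}}(1-z_{v,j})\ =\ s(f-m).
\]
Consider the $m$ total weights and the $g$ loads as linear forms in the $f$ fractional variables. We have $m+g\le f$. If equality holds, then each fractional option contains exactly $s$ critical agents, and the sum of the $g$ loads is $s$ times the sum of the $m$ total weights. In either case the forms have rank less than $f$. Hence $z$ can be moved in two opposite directions within the polytope, although it is a vertex. This proves the claim.

For integral $z$, a critical agent would have load at least $2s>s$. So no agent is critical, and the degree is at most $s+(2s-1)$.
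\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(b)]
By part~(a), we may assume that $s$ exceeds a suitable constant. Choose $H$ with $|V|^2\le2^H<2|V|^2$. Round the weights up or down to multiples of $2^{-H}$, keeping each agent's total equal to $1$. This raises each load by at most $1$. Each agent now has a multiset of $2^H$ options, and each agent is contained in at most $2^HL_H$ options, where $L_H=s+1$.

Suppose that each agent has $2^h$ options, where $h\ge1$, and is contained in at most $2^hL_h$ options, where $L_h\le2s$. Pair up the options of each agent, and keep one option from each pair according to an independent fair coin. The number $Y_w$ of kept options containing $w$ has mean at most $2^{h-1}L_h$. It depends on at most $2^{h+1}s$ coins, and each coin changes it by at most $1$.

Put $\Delta=2^{h+2}s^2$ and $t=\sqrt{2^hs\ln(4\Delta)}$. By Hoeffding's inequality, $Y_w$ exceeds its mean by more than $t$ with probability at most $1/(4\Delta)$. Each coin affects at most $2s$ agents, so this event shares coins with at most $\Delta-1$ other such events. Since $\mathrm e\cdot\Delta/(4\Delta)<1$, the algorithmic local lemma of Moser and Tardos~\cite{MT} finds an outcome avoiding all these events in expected polynomial time. We may therefore continue with
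\[
L_{h-1}=L_h+2\sqrt{2^{-h}s\ln(2^{h+4}s^2)} .
\]
Over all $h\ge1$, the increments sum to $O(\sqrt{s\log s})$. Thus $L_h\le2s$ throughout, and in the end each agent is contained in at most $L_0=s+O(\sqrt{s\log s})$ chosen options.
\end{proof}

\subsection{Optimality of the factor two}

We construct a market in which almost all agents of one side must select $s$ partners, while few selections can be mutual.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(c)]
Take a complete bipartite graph with sides $Q_1$ and $Q_2$ of size $N$, where $N$ is large in terms of $s$. Call its vertices \emph{main} agents, and attach $s$ private leaves to each of them. Give each main agent a list of $m=\lceil N\ln N\rceil$ independent, uniformly random $s$-subsets of the main agents on the opposite side. With positive probability, both of the following hold.
\begin{enumerate}[(1)]
\item For each main agent, every set of at least $N/(2s)$ opposite main agents contains a set from its list.
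\item If each main agent chooses one set from its list, in any way, then fewer than $3N$ pairs choose each other.
\end{enumerate}
Indeed, (1) fails with probability at most $2N\cdot2^N(1-(3s)^{-s})^m=o(1)$. For~(2), fix one position in each list and condition on the sets chosen by $Q_2$. They determine $sN$ pairs, and any given $3N$ of these are all chosen by $Q_1$ with probability at most $(s/N)^{3N}$. So (2) fails with probability at most $m^{2N}2^{sN}(s/N)^{3N}=o(1)$.

Fix such lists. A main agent selects the first set on its list that is contained in $A$. If there is none, it selects its leaves in $A$. A leaf selects its neighbor whenever that neighbor is offered.

Given a settlement, call a main agent $v$ \emph{poor} if $A_v$ contains fewer than $N/(2s)$ main agents. If the two sides have $a>0$ and $b>0$ poor agents, then counting the edges between them gives $ab<(a+b)N/(2s)$, and hence $\min\{a,b\}<N/s$. We may thus assume that $Q_1$ has fewer than $N/s$ poor agents. By~(1), its agents select more than $(s-1)N$ edges to $Q_2$.

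Each agent of $Q_2$ either selects $s$ edges to $Q_1$ or receives all its $s$ leaf edges, since in the latter case each leaf edge is selected by an endpoint to which it is offered. By~(2), fewer than $3N$ edges have been counted twice. The degrees in $Q_2$ therefore sum to more than $(2s-4)N$.
\end{proof}

\section{Computing Small Stable Families}

We return to multi-modal instances and derive the converse of Proposition~\ref{prop:lower}.

\begin{theorem}\label{thm:market}
If $\gamma=\gamma(\alpha,\ell)$ is finite, then
\[
\gamma\ \le\ k(\alpha,\ell)\ \le\ \min\bigl\{3\gamma-1,\ 2\gamma+O\bigl(\sqrt{\gamma\log(2\gamma)}\bigr)\bigr\}.
\]
A polynomial-time algorithm that finds $\alpha$-dominating sets of size at most $s$ yields a polynomial-time algorithm that finds $\alpha$-stable families of size at most $3s-1$. Both statements also hold for the layerwise notions.
\end{theorem}

\begin{proof}
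Apply Theorem~\ref{thm:transfer} to the complete bipartite graph on $U$ and $W$. Let $C_v(A)$ be a (layerwise) $\alpha$-dominating set for the lists of $v$ restricted to $A$. By K\H{o}nig's edge-coloring theorem, the graph of a settlement of degree $k$ splits into $k$ matchings, and the split can be found in polynomial time. Extend each of them to a perfect matching.

Every pair can be written as $\{v,v'\}$ with $v'\in A_v$. Each member of $C_v(A_v)$ is a partner of $v$ in one of the matchings. Since $C_v(A_v)$ dominates $A_v$, the agent $v$ meets the required condition for this pair.
\end{proof}

\begin{corollary}\label{cor:bounds}
For every instance, one can compute
\begin{enumerate}[(i)]
\item an $\alpha$-stable family of five matchings for $\alpha\le\ell/8$, in polynomial time;
\item an $\alpha$-stable family of $O(1/\varepsilon^2)$ matchings for $\alpha\le(1/2-\varepsilon)\ell$, in polynomial time for fixed $\varepsilon>0$;
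\item an $(\ell+1)/2$-stable family of $O(\ell\log\ell)$ matchings for odd $\ell\ge3$, in polynomial time for fixed $\ell$;
\item a layerwise $(\lfloor\ell/2\rfloor+1)$-stable family of $14$ matchings, in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Find the sets promised by Theorem~\ref{thm:known} by exhaustive search, and apply Theorem~\ref{thm:market}.
\end{proof}

\subsection{Layerwise stability for every threshold}

Layerwise stability has no barrier at one half. In the worst case, $\Theta(1/\varepsilon)$ matchings are necessary and sufficient for a $1-\varepsilon$ fraction of the layers.

\begin{theorem}\label{thm:layerwise}
Given an instance and $\alpha\in[\ell]$, one can compute in deterministic polynomial time a layerwise $\alpha$-stable family of at most $48\ell/(\ell-\alpha+1)$ matchings. In the worst case, $\ell/(\ell-\alpha+1)$ matchings are necessary.
\end{theorem}

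\begin{proof}
The lower bound is Proposition~\ref{prop:limits}. Put $q=\ell-\alpha+1$. By Theorem~\ref{thm:market}, it suffices to find a layerwise $\alpha$-dominating set $S$ of size at most $16\ell/q$ in a given election on a set $A\neq\emptyset$. We follow the iterative method of Jiang et al.~\cite{JMW}, in a form that needs only linear programming.

For a probability vector $y$ on $A$, let $y^i(b)=\sum_{c\succeq^ib}y_c$. For $R\subseteq[\ell]$ and $0<a\le1$, let $g_b(y)=\sum_{i\in R}(a-y^i(b))_+$. This function is convex in $y$. Comparing a lower Riemann sum with its integral gives
\[
\sum_{b\in A}y_b\,g_b(y)\le|R|\int_0^1(a-t)_+\,dt=|R|a^2/2
\qquad\text{for every }y.
\]
By the minimax theorem, some $y$ satisfies $g_b(y)\le|R|a^2/2$ for all $b$. Such a vector can be found by linear programming.

Start with $S=\emptyset$ and $R_0=[\ell]$, and let $a_j=2^{j-1}q/\ell$. For $j=0,1,\dots$, as long as $a_j\le1$, compute such a vector $y$ for $R_j$ and $a_j$. For $i\in R_j$, let $T_i$ be the shortest initial segment of $\succ^i$ with $y$-mass at least $a_j/2$. By averaging, some candidate lies in at least an $a_j/2$ fraction of any given collection of these segments. So by greedily adding at most $\lceil(2\ln4)/a_j\rceil\le4/a_j$ candidates to $S$, we meet all but at most a quarter of the segments. Let $R_{j+1}$ consist of the layers whose segments are still missed. Then $|R_j|\le4^{-j}\ell$ for all $j$, and $|S|\le\sum_j4/a_j\le16\ell/q$.

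Fix $b\in A$. If $b$ is strictly above all of $S$ in a layer $i\in R_j\setminus R_{j+1}$, then $y^i(b)<a_j/2$ by the minimality of $T_i$. Each such layer contributes more than $a_j/2$ to $g_b(y)$, so there are at most $|R_j|a_j\le2^{-j-1}q$ of them. For the first $J$ with $a_J>1$, we also have $|R_J|\le|R_J|a_J\le2^{-J-1}q$. In total, $b$ is strictly above all of $S$ in fewer than $q$ layers, as required.
\end{proof}

\subsection{Two other kinds of preferences}

Theorem~\ref{thm:transfer} does not use layers at all. Suppose first that the strict preferences of each agent form an arbitrary asymmetric relation on the opposite side. A pair blocks a matching if both members strictly prefer each other to their partners. Deciding whether a stable matching exists is NP-complete in such models; see~\cite{CJ}.

\begin{corollary}
For asymmetric pairwise preferences, one can compute in polynomial time at most $3\log_2(n+1)$ perfect matchings that have no common blocking pair. In the worst case, $\Omega(\log n)$ matchings are necessary.
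\end{corollary}

\begin{proof}
Fix an agent $v$, and say that $a$ dominates $b$ if $v$ does not strictly prefer $b$ to $a$. Every nonempty set has a member that dominates itself and at least half of the others. The greedy method thus finds dominating sets of size at most $\log_2(n+1)$, and we proceed as in Theorem~\ref{thm:market}. For the lower bound, use the construction of Proposition~\ref{prop:lower} with a tournament whose dominating sets all have size $\Omega(\log n)$~\cite{Erd}.
\end{proof}

Next, suppose that each vertex of a graph has a weak order on the \emph{sets} of its neighbors. We assume only monotonicity: no set is worse than one of its subsets. Arbitrary complementarities are allowed.

\begin{corollary}
Suppose that an oracle returns an agent's best subset of size at most $s$ of any given set. For monotone preferences, one can compute in polynomial time a subgraph of maximum degree at most $3s-1$ with the following property. No nonempty coalition can form, among its own members, a subgraph of maximum degree at most $s$ that all of them strictly prefer.
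\end{corollary}

\begin{proof}
Use the oracle as the selection rule in Theorem~\ref{thm:transfer}(a). By~\eqref{eq:first}, every coalition $T$ has a member $v$ who already holds a set at least as good as every subset of $N(v)\cap T$ of size at most $s$.
\end{proof}

\section{Stability with Two Matchings}

An agent with cyclic preferences needs two partners for its own sake. To get by with two matchings, we can no longer distinguish the partners that an agent selects from those who select it: every edge has to serve both of its ends.

\begin{theorem}\label{thm:two}
Every instance with $\ell$ layers has a $\lceil\ell/10^5\rceil$-stable family of two perfect matchings. Hence $k(\alpha,\ell)=2$ for $2\le\alpha\le\lceil\ell/10^5\rceil$.
\end{theorem}

The proof has three steps. First, we find a fractional matching in whose support any two partners protect an agent unless they have almost the same rank in almost all layers. Second, we round it to a regular multigraph of constant degree in which the partners of every agent remain spread out. Third, a flow picks two dissimilar partners for everybody.

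Let $E$ be the set of all pairs, viewed as edges, and let $E(v)$ be the set of edges at $v$. We regard $\succ_v^i$ as an order on $E(v)$ and write $x(F)=\sum_{e\in F}x_e$. A \emph{fractional perfect matching} is a vector $x\ge0$ with $x(E(v))=1$ for all $v$.

\subsection{A fractional equilibrium}

For $x\ge0$ and $e\in E(v)$, define the \emph{rank} of $e$ in layer $i$ and its average rank by
\[
r_v^i(e)=\frac{x_e}{2}+\sum_{f\succ_v^ie}x_f,
\qquad
\bar r_v(e)=\frac1\ell\sum_{i=1}^{\ell}r_v^i(e).
\]
Smaller ranks are better. We say that $v$ \emph{answers for} $e$ if $\bar r_v(e)\ge\bar r_v(f)$ for all $f\in E(v)$ with $x_f>0$. The following lemma is a two-sided relative of maximal lotteries~\cite{Fis} and of the equilibrium in~\cite{SNLm}.

\begin{lemma}\label{lem:eq}
There is a fractional perfect matching $x$ such that every edge has an end that answers for it.
\end{lemma}

\begin{proof}
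Let $\langle t\rangle$ be the point of $[0,2]$ closest to $t$. By Brouwer's theorem, the map on $[0,2]^E\times[0,2]^V$ given by
\[
x_e\mapsto\Bigl\langle x_e+\min_{v\in e}\bigl(b_v-\bar r_v(e)\bigr)\Bigr\rangle,
\qquad
b_v\mapsto\bigl\langle b_v+1-x(E(v))\bigr\rangle
\]
has a fixed point $(x,b)$. If $x_f>0$, then $0<\bar r_v(f)\le b_v$ at both ends $v$ of $f$. Since $x(E(v))>1$ would force $b_v=0$, we have $x(E(v))\le1$ for all $v$. In particular $x_e<2$, so each edge $e$ has an end $v$ with $\bar r_v(e)\ge b_v$. This end answers for $e$.

If $x(E(v))<1$, then $b_v=2>\bar r_v(e)$ for all $e\in E(v)$. Hence no edge joins two agents with $x(E(v))<1$. As the bipartite graph is complete and $|U|=|W|$, there are no such agents.
\end{proof}

\subsection{Rounding with one vector constraint per agent}

The next lemma keeps all degrees exact and, at the same time, approximately preserves a vector sum at every agent. Its error depends neither on the number of agents nor on the dimension. The proof combines the Beck--Fiala method~\cite{BF} with a second-order argument in the spirit of Bansal~\cite{Ban} and of Pesenti and Vladu~\cite{PV}.

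\begin{lemma}\label{lem:round}
Let $x$ be a fractional perfect matching and let $D$ be a positive integer. For each $v$ and each $e\in E(v)$, let $\varphi_v(e)$ be a vector of norm at most $1/2$ in a real inner product space. Then there is an $X\in\mathbb Z_{\ge0}^E$ whose support is contained in that of $x$ and which satisfies, for all $v$,
\[
X(E(v))=D
\qquad\text{and}\qquad
\Bigl\|\sum_{e\in E(v)}(X_e-Dx_e)\varphi_v(e)\Bigr\|\le1.1\sqrt D+3.5 .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the polytope of all $y$ with $\lfloor Dx_e\rfloor\le y_e\le\lceil Dx_e\rceil$ for all $e$ and $y(E(v))=D$ for all $v$. It is integral because the graph is bipartite. On $Q$, define the nonnegative functions
\[
\Phi_v(y)=\Bigl\|\sum_{e\in E(v)}(y_e-Dx_e)\varphi_v(e)\Bigr\|^2
+1.1\sum_{e\in E(v)}\bigl(y_e-\lfloor Dx_e\rfloor\bigr)\bigl(\lceil Dx_e\rceil-y_e\bigr).
\]
Note that $\Phi_v(Dx)\le1.1D$. Fix a positive integer $p$ with $|V|^{1/p}\le1.1$.

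Start with $y=Dx$. Call an agent \emph{active} if at least eight of its edges have non-integral values. While there is an active agent, form $\Psi=\sum_{v\text{ active}}\Phi_v^p$. Replace $y$ by a minimizer of $\Psi$ on the face of $Q$ obtained by fixing the currently integral coordinates.

\begin{claim}\label{cl:progress}
Each step makes a further coordinate integral.
\end{claim}

\begin{proof}
Suppose not. Let $y$ be the minimizer and let $F$ be its set of non-integral edges; this set and the active agents are the same as before the step. Let $F_1\subseteq F$ consist of the edges with an active end, and let $F_1'\subseteq F_1$ consist of those with exactly one. Let $a$ be the number of active agents. The sum of their $F$-degrees is $d=2|F_1|-|F_1'|$, and we have $d\ge8a$ and $d\ge|F_1|$.

Let $Z$ be the space of vectors $z$ supported on $F$ such that $z(E(v))=0$ for all $v$ and $\nabla\Phi_v(y)\cdot z=0$ for all active $v$. Let $Z_1$ be its projection to the coordinates in $F_1$. We bound $\dim Z_1$ from both sides.

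Consider a component $K$ of the graph formed by the inactive agents and the edges of $F\setminus F_1$. Given values on $F_1$, we can choose values on the edges of $K$ that make all sums at agents of $K$ vanish, provided that one equation holds: the values entering $K\cap U$ and those entering $K\cap W$ must have the same sum. This follows by solving along a spanning tree of $K$. For $y$ itself, the difference of these two sums is an integer, since all degrees and all coordinates outside $F$ are integers. So $K$ cannot be entered by exactly one edge of $F_1$. The components therefore impose at most $|F_1'|/2$ nontrivial equations. Each active agent imposes two more, and thus
\begin{equation}\label{eq:dim}
\dim Z_1\ \ge\ |F_1|-|F_1'|/2-2a\ =\ d/2-2a\ \ge\ d/4\ \ge\ |F_1|/4 .
\end{equation}

For $z\in Z$ and small $|t|$, the point $y+tz$ lies in the current face. For active $v$, we have
\[
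\Phi_v(y+tz)=\Phi_v(y)+t^2q_v(z),
\qquad
q_v(z)=\Bigl\|\sum_{e\in E(v)}z_e\varphi_v(e)\Bigr\|^2-1.1\sum_{e\in E(v)}z_e^2 .
\]
Put $\omega_v=\Phi_v(y)^{p-1}$, which is positive for active $v$. Minimality gives $\sum_{v\text{ active}}\omega_vq_v(z)\ge0$. This quadratic form involves only the coordinates in $F_1$. Its matrix is $B-\Lambda$, where $B$ is positive semidefinite, $\Lambda$ is diagonal, and
\[
\Lambda_{ee}=1.1\sum_{v\in e\text{ active}}\omega_v,
\qquad
B_{ee}\le\frac14\sum_{v\in e\text{ active}}\omega_v .
\]
The form is nonnegative on $Z_1$, so the positive semidefinite matrix $\Lambda^{-1/2}B\Lambda^{-1/2}$ has at least $\dim Z_1$ eigenvalues that are at least $1$. Its trace is less than $|F_1|/4$, which contradicts~\eqref{eq:dim}.
\end{proof}

By Claim~\ref{cl:progress}, the process ends. Let $X$ be a vertex of the final face. The set of active agents only shrinks, so the value of $\Psi$ never exceeds $|V|(1.1D)^p$. Hence $\Phi_v(y)\le1.21D$ at the first moment at which $v$ is inactive. Afterwards at most seven coordinates at $v$ change, each by at most $1$. This adds at most $3.5$ to the norm.
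\end{proof}

\subsection{Choosing two dissimilar partners}

As in~\cite{CRW}, we compare a fractional solution with its rounding through the distribution functions of the ranks.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $\eta=10^{-5}$ and $D=512$, and take $x$ from Lemma~\ref{lem:eq}. All ranks below refer to this $x$. For an agent $v$ and a layer $i$, arrange the edges of $E(v)$ in the order $\succ_v^i$ as consecutive subintervals of $[0,1]$ with lengths $x_e$. Then $r_v^i(e)$ is the midpoint of the interval of $e$. Define a pseudometric on $E(v)$ by
\[
d_v(e,f)=\frac1\ell\sum_{i=1}^\ell\bigl|r_v^i(e)-r_v^i(f)\bigr| ,
\]
and call an edge $f$ \emph{light} if $x_f\le4\eta$.

\begin{claim}\label{cl:close}
Suppose that $v$ answers for $e$, that $f\in E(v)$ has $x_f>0$, and that $f\succeq_v^ie$ holds in fewer than $\eta\ell$ layers. Then $d_v(e,f)\le2\eta$ and $f$ is light.
\end{claim}

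\begin{proof}
The difference $r_v^i(e)-r_v^i(f)$ is at most $1$, and it is positive only if $f\succ_v^ie$. Its positive part thus has average at most $\eta$. Since $v$ answers for $e$, the difference has nonnegative average, so its negative part also has average at most $\eta$. This gives $d_v(e,f)\le2\eta$. Moreover, $e\ne f$, so the two ranks differ by at least $x_f/2$ in every layer. Hence $x_f\le4\eta$.
\end{proof}

Give $[\ell]\times[0,1]$ the uniform probability measure. Let $\varphi_v(e)$ be the function whose value at $(i,t)$ is $1/2$ if $t<r_v^i(e)$ and $-1/2$ otherwise. Its $L^2$-norm is $1/2$. Apply Lemma~\ref{lem:round}, and view $X$ as a $D$-regular bipartite multigraph with $X_e$ copies of each edge $e$.

At each agent $v$, link two of its $D$ edge copies if both are light and their $d_v$-distance is at most $4\eta$. Call the connected components of this relation the \emph{clusters} of $v$.

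\begin{claim}\label{cl:cluster}
Every cluster has at most $D/2$ members.
\end{claim}

\begin{proof}
Otherwise, the links at some agent $v$ contain a tree with $257$ members. A center $f_0$ of this tree is light and is at most $128$ links away from every member. So all members are within $d_v$-distance $512\eta$ of $f_0$. Define
\[
\tau_i(t)=\bigl(1-8|t-r_v^i(f_0)|\bigr)_+,
\qquad
\psi(f)=\frac1\ell\sum_{i=1}^\ell\tau_i\bigl(r_v^i(f)\bigr).
\]
We have $\psi(f)\ge0$ and $\psi(f)\ge1-8d_v(f,f_0)$. Therefore
\begin{equation}\label{eq:big}
\frac1D\sum_{f\in E(v)}X_f\psi(f)\ \ge\ \frac12(1-4096\eta)\ >\ 0.479 .
\end{equation}

Now fix a layer $i$. The interval of an edge $f\ne f_0$ lies on one side of $r_v^i(f_0)$. If its midpoint is within distance $\delta$ of $r_v^i(f_0)$, then the whole interval is within distance $2\delta$. Such edges thus have total $x$-mass at most $4\delta$. Since $\tau_i(t)=8\int_0^{1/8}\mathbf 1\bigl[|t-r_v^i(f_0)|\le\delta\bigr]\,d\delta$, we obtain
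\begin{equation}\label{eq:small}
\sum_{f\in E(v)}x_f\psi(f)\ \le\ x_{f_0}+8\int_0^{1/8}4\delta\,d\delta\ \le\ 4\eta+\frac14\ <\ 0.251 .
\end{equation}

Finally, let $h(i,t)=\tau_i'(t)$ for $t\in[0,1]$. In each layer, $|h|$ equals $8$ on a set of measure at most $1/4$ and vanishes almost everywhere else, so $\|h\|\le4$. Integrating $\tau_i'$ from $0$ to $r_v^i(f)$ shows that $\psi(f)$ is the inner product of $\varphi_v(f)$ with $h$, plus a constant independent of $f$. The constant cancels in the difference of the left-hand sides of~\eqref{eq:big} and~\eqref{eq:small}, because $X(E(v))=Dx(E(v))$. By Lemma~\ref{lem:round} and the Cauchy--Schwarz inequality, this difference is at most
\[
4\cdot\frac{1.1\sqrt{512}+3.5}{512}<0.222 .
\]
But by~\eqref{eq:big} and~\eqref{eq:small} it exceeds $0.228$, a contradiction.
\end{proof}

Build a flow network as follows. Each $u\in U$ supplies two units and has an arc of capacity $1$ to each of its clusters. Each $w\in W$ demands two units and has an arc of capacity $1$ from each of its clusters. Each copy of an edge $\{u,w\}$ gives an arc of capacity $1$ from its cluster at $u$ to its cluster at $w$.

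By Claim~\ref{cl:cluster}, sending $2/D$ along every copy is feasible. So there is an integral feasible flow. It selects a $2$-regular bipartite multigraph in which the two copies at each agent lie in different clusters. Split this multigraph into perfect matchings $M_1$ and $M_2$.

Let $e$ be any pair, let $v$ answer for $e$, and let $f_1$ and $f_2$ be the edges at $v$ in $M_1$ and $M_2$. Suppose that neither matching $\lceil\eta\ell\rceil$-protects $e$. Then each $f_j$ satisfies $f_j\succeq_v^ie$ in fewer than $\eta\ell$ layers. By Claim~\ref{cl:close}, both edges are light and $d_v(f_1,f_2)\le4\eta$. The two copies thus lie in the same cluster, a contradiction. The lower bound $k(\alpha,\ell)\ge2$ is Proposition~\ref{prop:limits}.
\end{proof}

\section{Open Problems and Conclusions}

Under multi-modal preferences, a single matching can be guaranteed to be stable in only one layer. A second matching raises the guarantee to a constant fraction of the layers, and with five matchings a constant fraction can be reached in polynomial time. Up to a factor of three, a market needs no more matchings than one of its agents may need partners. Several questions remain open.

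\begin{enumerate}[(1)]
\item Can an $\Omega(\ell)$-stable family of two matchings be found in polynomial time? What is the best constant in Theorem~\ref{thm:two}? We have not optimized $10^{-5}$.
\item The lower bound of Theorem~\ref{thm:transfer}(c) uses arbitrary selection rules. For multi-modal preferences, does $k(\alpha,\ell)/\gamma(\alpha,\ell)$ tend to $1$ as $\gamma(\alpha,\ell)$ grows?
\item Our algorithm gives several partners to agents on both sides. Is there a polynomial-time counterpart in which the agents of one side have a single list and receive at most one partner?
\end{enumerate}

\end{document}
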